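# The Minimax Rate of Regression over Sobolev Classes in Orlicz and Rearrangement Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax risk of estimating a function on the torus whose derivatives up to order $m$ are bounded in one rearrangement invariant norm, when the error is measured in another. Both norms are arbitrary, and the constants do not depend on them. One wavelet estimator attains the rate for all pairs of norms at once. The result holds in Gaussian white noise. For uniformly bounded classes it also holds in regression with uniform random design and bounded conditional variance, with constants that then involve these two bounds. For Orlicz norms we express the rate through the two Young functions.

## Classical minimax regression

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ and let $m\ge1$ be an integer. A function $f\in L^1(\mathcal X)$ is observed in one of two ways.

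- **(W)** In Gaussian white noise: $\mathrm dZ=f\,\mathrm dx+\varepsilon\,\mathrm dW$, with $0<\varepsilon\le1$.
- **(R)** Through $n$ independent copies of $(X,Y)$, where $X$ is uniform on $\mathcal X$ and $\mathsf E(Y|X)=f(X)$.

For functions with $m$ bounded derivatives, the best worst-case $L^2$-error has order $\varepsilon^\theta$, where

$$\theta=\frac{2m}{2m+d}$$

and $\varepsilon$ corresponds to $n^{-1/2}$ (Stone 1982).

## Orlicz risk

Salzo (2014) carries regression from $L^2$ to $L^p$, with Sobolev spaces as examples of feature spaces, and asks in his title about Orlicz spaces. His theorems concern consistency. We treat the question of rates, with the conditional mean as the target.

Let $\mathcal A$ and $\mathcal B$ be rearrangement invariant (r.i.) Banach function spaces on $]0,1]$, normalized by $\|1\|=1$. A function on $\mathcal X$ is normed through its decreasing rearrangement $f^*$. Set

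$$D^mf=\sum_{l=0}^m|\nabla^lf|,\qquad \mathcal W=\{f\in W^{m,1}(\mathcal X):\|D^mf\|_{\mathcal A}\le1\}.$$

We seek the order of $\inf_{\hat f}\sup_{f\in\mathcal W}\mathsf E\|\hat f-f\|_{\mathcal B}$. To describe it, put

$$t_i=2^{-id},\qquad I_i=\,]t_{i+1},t_i],\qquad \eta_{j,i}=\varepsilon2^{jd/2}\sqrt{1+i},\qquad\eta_i=\eta_{i,i}.$$

Identify a nonnegative sequence $\gamma=(\gamma_i)_{i\ge0}$ with the function $\sum_i\gamma_i1_{I_i}$. With $b_i=2^{-im}\gamma_i$, define

$$(T\gamma)_i=\min\{b_i,\ b_i^{1-\theta}\eta_i^\theta\}+\sum_{k\le i}\min\{b_k,\eta_k\},\qquad 
\rho(\varepsilon)=\sup_{\|\gamma\|_{\mathcal A}\le1}\|T\gamma\|_{\mathcal B}. \tag{1}$$

We prove that **the minimax risk in (W) has order $\rho(\varepsilon)$, and one estimator attains it for all $\mathcal A$ and $\mathcal B$** (Theorem 7). No $\Delta_2$ condition, reflexivity or condition on Boyd indices is needed. Theorem 8 treats (R), and Theorem 9 evaluates (1) for all Young functions.

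The case of two Lebesgue norms goes back to Nemirovski (1985). Donoho, Johnstone, Kerkyacharian and Picard (1995) showed that one thresholding estimator is minimax up to logarithmic factors across the Besov and Triebel scales. Lepski, Mammen and Spokoiny (1997) treat Besov classes with $L^q$-loss. Del Álamo, Li and Munk (2021) treat bounded variation, up to logarithms. Schmidt-Hieber (2013) attains the exact rates over Hölder classes for all $L^q$-losses simultaneously. To our knowledge, matching bounds were not known for general Young functions. Formula (1) is a statistical counterpart of the one-dimensional descriptions of Sobolev embeddings by Cianchi (1996) and Kerman and Pick (2006).

Constants in $\lesssim$ and $\asymp$ depend only on $d$, $m$ and the wavelet basis fixed below. We will use that $T$ is monotone, that $T(C\gamma)\le C\,T\gamma$ for $C\ge1$, that $\rho(\varepsilon)\ge\varepsilon$ (take $\gamma=1$), and that

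$$(2^{-jm}\gamma_i)^{1-\theta}\eta_{j,i}^\theta=b_i^{1-\theta}\eta_i^\theta\quad\text{for every }j. \tag{2}$$

## Some facts on rearrangements and wavelets

Write $f\prec g$ if $\int_0^tf^*\le\int_0^tg^*$ for all $t$. The following hold in every r.i. Banach function space (Bennett and Sharpley 1988).

- If $f\prec g$, then $\|f\|\le\|g\|$. If $0\le f_k\uparrow f$, then $\|f_k\|\uparrow\|f\|$.
- The map $f\mapsto\int_0^tf^*$ is subadditive. An operator $S$ of norm at most $C$ on $L^1$ and on $L^\infty$ satisfies $Sf\prec Cf$.
- If $C\ge1$ and $|\{|f|>s\}|\le C|\{|g|>s\}|$ for all $s>0$, then $f\prec Cg$.
- $\|f\|_{\mathcal B}=\sup\{\int|f\zeta|:\|\zeta\|_{\mathcal B'}\le1\}$, where the associate space $\mathcal B'$ is r.i.

Fix a periodized tensor product Daubechies basis with at least $m$ vanishing moments (Daubechies 1992). It consists of the constant $1$ and of functions $\psi_\lambda$, $\lambda\in\Lambda_j$, $j\ge0$. Level $j$ has $N_j=(2^d-1)2^{jd}$ elements. Expansions of integrable functions, summed level by level, converge in $L^1$.

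View $f$ as a periodic function on $\mathbb R^d$. The coefficient $\beta_\lambda=\int_{\mathcal X}f\psi_\lambda$ is then the integral of $f$ against a function of size $\lesssim2^{jd/2}$ that is orthogonal to polynomials of degree $<m$. This function is supported in a cube $Q_\lambda$ of side $L2^{-j}$, which is a union of dyadic cubes of side $2^{-j}$. All the $Q_\lambda$ lie in a fixed bounded set, and those of one level have bounded overlap.

For $f\in W^{m,1}(\mathcal X)$ we use the concave function

$$K(t)=\int_0^{t\wedge1}(D^mf)^*.$$

## Two inequalities

The first rests on a classical product estimate.

**Theorem (Gagliardo 1958).** *Let $d\ge2$. For $1\le k\le d$, let $F_k\ge0$ be a measurable function on $[0,1]^d$ that does not depend on $x_k$. Then $\int\prod_kF_k\le\prod_k\|F_k\|_{d-1}$.*

Set $r=1-1/d$ if $d\ge2$, and $r=1/2$ if $d=1$. What matters below is that $r<1$.

**Lemma 1.** *Let $v$ be a vector-valued $W^{1,1}$ function on a cube $Q$. Let $V_k(x)$ be the integral of $|\partial_kv|$ along the segment of $Q$ through $x$ parallel to the $k$-th axis. Then*

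$$\Big(\inf_c\frac1{|Q|}\int_Q|v-c|\Big)^r\le2\sum_{k=1}^d\frac1{|Q|}\int_QV_k^r .$$

*Proof.* The case $d=1$ is immediate. Let $d\ge2$ and scale to the unit cube. Take $v$ absolutely continuous on almost every coordinate segment, and put $\Sigma=\sum_k\int V_k^r$. Changing one coordinate at a time gives $\iint|v(x)-v(x')|^r\le\Sigma$. Hence $\int|v-c|^r\le\Sigma$ for some $c$.

Let $M_k(x)$ be the supremum of $|v-c|$ on the $k$-th segment through $x$. Since $M_k\le|v-c|+V_k$, we have $\int M_k^r\le2\Sigma$. Also $|v-c|\le\prod_kM_k^{1/d}$. Gagliardo's theorem gives $\int|v-c|\le(2\Sigma)^{1/r}$. ∎

**Theorem 2 (Packing).** *Let $f\in W^{m,1}(\mathcal X)$ and let $\mathcal J$ be a finite set of levels. For $j\in\mathcal J$ let $\mathcal L_j\subset\Lambda_j$ and $g_j>0$. Suppose that $2^{-3j/2}g_j$ is nondecreasing on $\mathcal J$ and that $2^{j(m+d/2)}|\beta_\lambda|\ge g_j$ for $\lambda\in\mathcal L_j$. Then*

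$$\sum_{j\in\mathcal J}2^{-jd}|\mathcal L_j|\,g_j\lesssim K\Big(\sum_{j\in\mathcal J}2^{-jd}|\mathcal L_j|\Big).$$

For geometric thresholds and the full $L^1$ norm on the right, this is a weak-type estimate of Cohen, DeVore, Petrushev and Xu (1999) and Cohen, Dahmen, Daubechies and DeVore (2003). We need variable thresholds and the localized right side. Reduction to lines is used for related estimates by Brezis, Seeger, Van Schaftingen and Yung (2024).

*Proof.* Put $v=\nabla^{m-1}f$ and $a_j=2^{-j}g_j$. Let $U$ be the union of the selected cubes $Q_\lambda$. For $\lambda\in\mathcal L_j$, the vanishing moments and Poincaré's inequality give

$$a_j\lesssim\inf_c|Q_\lambda|^{-1}\int_{Q_\lambda}|v-c|.$$

By Lemma 1, $a_j^r\lesssim\sum_k|Q_\lambda|^{-1}\int_{Q_\lambda} V_k^r$. For a small constant $c_1>0$, the points where $V_k<c_1a_j$ may be discarded from these integrals. Multiplying by $a_j^{1-r}2^{-j(d-1)}$ yields

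$$2^{-jd}g_j\lesssim\sum_{k=1}^d\int a_j^{1-r}\mu_\ell(Q_\lambda)^r\,1\{\mu_\ell(Q_\lambda)\ge c_1a_j\}\,\mathrm d\ell. \tag{3}$$

Here $\ell$ runs over the lines parallel to the $k$-th axis, parametrized by $\mathbb R^{d-1}$, and $\mu_\ell$ is the measure on $\ell$ with density $|\partial_kv|1_U$.

Fix $\ell$. A nonempty segment $\ell\cap Q_\lambda$ consists of $L$ dyadic intervals of length $2^{-j}$. One of them carries at least a fraction $1/L$ of its mass, and each interval is chosen boundedly often. So the sum of the integrands in (3) over all selected $\lambda$ is at most a constant times

$$\sum_{j\in\mathcal J}\sum_{|I|=2^{-j}}\mu_\ell(I)\Big(\frac{a_j}{\mu_\ell(I)}\Big)^{1-r}1\Big\{\frac{a_j}{\mu_\ell(I)}\le\frac L{c_1}\Big\}.$$

Along the dyadic intervals containing a given point, the ratio $a_j/\mu_\ell(I)$ grows by a factor at least $\sqrt2$ from one level of $\mathcal J$ to the next. Summing a geometric series at each point bounds the last display by $C\mu_\ell(\ell)$.

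Integration over lines gives the bound $C\int_U|\nabla^mf|\lesssim K(|U|)$. Finally $|U|\lesssim\sum_j2^{-jd}|\mathcal L_j|$. ∎

## Ordered wavelet coefficients

For a finite vector $x$, let $x_k^*$ be its $k$-th largest entry in absolute value. Let $\beta_j=(\beta_\lambda)_{\lambda\in\Lambda_j}$ and set

$$A_{j,i}=2^{jd/2}(\beta_j)^*_{2^{(j-i)d}},\qquad0\le i\le j.$$

This is the amplitude of level $j$ on a set of measure about $t_i$. It is nondecreasing in $i$.

Call a nonnegative sequence $\gamma$ *controlled* if $\sum_{i\ge i_0}t_i\gamma_i\lesssim K(t_{i_0})$ for every $i_0$. In that case, for a set $E$ of measure $t\in I_{i_0}$,

$$\int_E\gamma\le\sum_{i\ge i_0}t_i\gamma_i+t\max_{i\le i_0}\gamma_i\lesssim K(t),$$

because $K(t)/t$ is nonincreasing. Thus $\gamma\prec C\,D^mf$, and

$$f\in\mathcal W,\ \ \gamma\text{ controlled}\quad\Longrightarrow\quad\|T\gamma\|_{\mathcal B}\lesssim\rho(\varepsilon). \tag{4}$$

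**Corollary 3.** *Let $f\in W^{m,1}(\mathcal X)$. The following hold uniformly in the integer $\nu\ge0$.*

1. *$2^{jm}A_{j,i}\lesssim K(t_i)/t_i$.*
2. *Let $j_\nu(i)$ be the largest $j\ge i$ with $A_{j,i}\ge2^{-\nu}\eta_{j,i}$. Put $\Gamma_i^\nu=2^{jm-\nu}\eta_{j,i}$ for this $j$, and $\Gamma_i^\nu=0$ if there is none. Then $\Gamma^\nu$ is controlled.*
3. *If $d\ge2$, the sequence $G_i^\nu=2^{(i+\nu)m}A_{i+\nu,i}$ is controlled.*

*Proof.* Statement 1 is Theorem 2 for a single level. It also shows that only finitely many $j$ qualify in statement 2.

For 2, fix $i_0$ and consider the indices $i\ge i_0$ where $j_\nu(i)$ is defined. Call $i$ a record if $j_\nu(i)$ exceeds all its earlier values in this range. Along the records both $i$ and $j=j_\nu(i)$ increase. So does $2^{-3j/2}\Gamma_i^\nu$, because $m+d/2\ge3/2$. Apply Theorem 2 to the $2^{(j-i)d}$ largest coefficients of these levels, for finitely many records at a time. This gives

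$$\sum_{\text{records}}t_i\Gamma_i^\nu\lesssim K(2t_{i_0}).$$

If $i$ is not a record and $i'$ is the last record before it, then

$$t_i\Gamma_i^\nu\le2^{-(i-i')d}\sqrt{1+i-i'}\;t_{i'}\Gamma_{i'}^\nu .$$

These factors are summable, which proves 2.

For 3, call $i\ge i_0$ a record if $2^{-3i/2}G_i^\nu$ is at least as large as all its earlier values in this range. Apply Theorem 2 to the $2^{\nu d}$ largest coefficients of level $i+\nu$, for the records with $G_i^\nu>0$. This bounds $\sum_{\text{records}}t_iG_i^\nu$ in the same way. For other indices,

$$t_iG_i^\nu\le2^{-(d-3/2)(i-i')}\,t_{i'}G_{i'}^\nu,$$

and these factors are summable since $d\ge2$. ∎

## The estimator

Suppose we have estimates $y_0$ of $\int f$ and $y_\lambda$ of $\beta_\lambda$. Write $\xi_j=(y_\lambda-\beta_\lambda)_{\lambda\in\Lambda_j}$ and

$$w_j(k)=\sqrt{\log(eN_j/k)},\qquad1\le k\le N_j.$$

Note that $w_j(k)\asymp\sqrt{1+i}$ when $k\asymp2^{(j-i)d}$. Let $\kappa\ge1$ be a constant, to be chosen depending only on $d$ and the wavelets.

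Rank the indices of each level by decreasing $|y_\lambda|$. If $\lambda\in\Lambda_j$ has rank $k$, set

$$\hat\beta_\lambda=\operatorname{sign}(y_\lambda)\big(|y_\lambda|-3\kappa\varepsilon w_j(k)\big)_+,\qquad
\hat f=y_0+\sum_j\sum_{\lambda\in\Lambda_j}\hat\beta_\lambda\psi_\lambda . \tag{5}$$

Thresholds that depend on rank come from false discovery rate methods (Abramovich et al. 2006) and SLOPE (Bogdan et al. 2015). The passage to deterministic noise in the next proof follows Donoho et al. (1995).

Call level $j$ *good* if $(\xi_j)_k^*\le\kappa\varepsilon w_j(k)$ for all $k$.

**Proposition 4.** *Let $f\in\mathcal W$ and $0<\varepsilon\le1$. Suppose that $\mathsf E|y_0-\int f|\le\varepsilon$ and that, for every $j$,*

$$\mathsf P(j\text{ is not good})\le N_j^{-2},\qquad\mathsf E\|\xi_j\|_\infty^2\lesssim\varepsilon^2(1+j). \tag{6}$$

*Then the series (5) converges in $L^1$ almost surely, and $\mathsf E\|\hat f-f\|_{\mathcal B}\lesssim\rho(\varepsilon)$.*

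*Proof.* **Removing the bad levels.** Replace $y_0$ by $\int f$, and replace $y_\lambda$ by $\beta_\lambda$ on each level that is not good. On such a level this changes (5) by $\lesssim\eta_j+2^{jd/2}\|\xi_j\|_\infty$ in the uniform norm. By (6) and Cauchy–Schwarz, the expected total change is

$$\lesssim\varepsilon+\sum_j\eta_j/N_j\lesssim\varepsilon\le\rho(\varepsilon).$$

We may therefore assume that all levels are good and that $y_0=\int f$. The rest of the proof is deterministic.

**One level.** We use $(x+x')_k^*\le x^*_{\lceil k/2\rceil}+x'^*_{\lceil k/2\rceil}$ and $w_j(\lceil k/2\rceil)\le2w_j(k)$. For the index $\lambda$ of rank $k$, these give

$$|\hat\beta_\lambda|\le\big((\beta_j)^*_{\lceil k/2\rceil}-\varepsilon w_j(k)\big)_+ . \tag{7}$$

We also have $|\hat\beta_\lambda-y_\lambda|\le3\kappa\varepsilon w_j(k)$. Hence

$$(\hat\beta_j-\beta_j)_k^*\lesssim\min\big\{(\beta_j)^*_{\lceil k/4\rceil},\ \varepsilon w_j(k)\big\}.$$

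Let $e_j$ be level $j$ of the error $e=\hat f-f$. Consider the step function taking the values $2^{jd/2}(\hat\beta_\lambda-\beta_\lambda)$ on intervals of length $1/N_j$. The linear map sending it to $e_j$ is bounded on $L^1$ and $L^\infty$, uniformly in $j$. The ranks $k$ with $2^{(j-i)d}\le\lceil k/4\rceil<2^{(j-i+1)d}$ occupy measure $\lesssim|I_i|$. Therefore

$$e_j\prec C\big(\min\{A_{j,i\wedge j},\eta_{j,i\wedge j}\}\big)_{i\ge0}.$$

By Corollary 3(1), $\|e_j\|_1\lesssim(1+j)2^{-jm}$, so the series converges. The majorants are nonincreasing functions on $]0,1]$, so they may be added:

$$e\prec C(u'+u''),\qquad u_i'=\sum_{j\ge i}\min\{A_{j,i},\eta_{j,i}\},\qquad u_i''=\sum_{j<i}\min\{A_{j,j},\eta_j\}. \tag{8}$$

**The fine levels.** For $A\ge0$ and $\eta>0$,

$$\min\{A,\eta\}\le2\sum_{\nu\ge0}2^{-\nu}\eta\,1\{A\ge2^{-\nu}\eta\}.$$

Insert this in $u_i'$. For each $\nu$, the sum over $j$ is comparable to its last term, at $j=j_\nu(i)$. By (2),

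$$u_i'\lesssim\sum_{\nu}(2^{-im}\Gamma_i^\nu)^{1-\theta}(2^{-\nu}\eta_i)^\theta\lesssim(2^{-im}\Gamma_i)^{1-\theta}\eta_i^\theta, \tag{9}$$

where $\Gamma=\sum_\nu2^{-\nu\theta/2}\Gamma^\nu$. The sequence $\Gamma$ is controlled.

**Conclusion for $d\ge2$.** The sequence $\gamma=\Gamma+\sum_\nu2^{-\nu m}G^\nu$ is controlled, and $\sum_{j\ge i}A_{j,i}\le2^{-im}\gamma_i$ for all $i$. Together with (9), this gives $u'+u''\lesssim T\gamma$. Now apply (4).

**Conclusion for $d=1$.** Corollary 3(3) is not available, and we use a uniform bound instead. The sequence $B_i=2^{-i(m-1)}K(t_i)$ is nonincreasing, and $A_{j,i}\lesssim2^{-(j-i)m}B_i$. By (7), for some $c_0>0$,

$$2^{j/2}\|\hat\beta_j\|_\infty\le\max_{i\le j}(A_{j,i}-c_0\eta_{j,i})_+ .$$

Let $J$ be the first index with $B_J\le c\eta_J$. Choose the constant $c$ so small that the terms with $i>J$ in this maximum vanish. For $j>J$, the other terms are at most $A_{j,J}\lesssim2^{-(j-J)m}\eta_J$. So the sum of the levels $j>J$ of $\hat f$ is uniformly $\lesssim\eta_J$.

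The same holds for $f$. Indeed, the partial sum operator is local, is bounded on $L^\infty$ and reproduces polynomials of degree $<m$. Taylor's formula therefore bounds the remainder by $CB_J$. Since also $\sum_{j\le J}\|e_j\|_\infty\lesssim\eta_J$, we obtain $\|e\|_\infty\lesssim\eta_J$.

On the other hand, $x^{1-\theta}\eta^\theta\le\min\{x,x^{1-\theta}\eta^\theta\}+\eta$. So (8) and (9) give $u_i'+u_i''\lesssim(T\Gamma)_i+\eta_i$. Combining the two bounds, for $t\in I_i$ we get

$$\int_0^te^*\lesssim\int_0^t(T\Gamma)^*+t\,\eta_{i\wedge J}.$$

Thus $\|e\|_{\mathcal B}\lesssim\rho(\varepsilon)+\|(\eta_{i\wedge J})_i\|_{\mathcal B}$.

If $J=0$, the last norm is $\varepsilon$. Otherwise put $\gamma_i=2^{im}\eta_i1\{i<J\}$. The numbers $t_i\gamma_i$ increase geometrically for $i<J$, and $t_{J-1}\gamma_{J-1}\lesssim K(t_{J-1})$ by the minimality of $J$. So $\gamma$ is controlled. Since $(T\gamma)_i\gtrsim\eta_{i\wedge J}$, (4) finishes the proof. ∎

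## The lower bound

Write $T=T'+T''$ for the two summands in (1). The first is realized by many bumps of equal width, and the second by towers of nested bumps.

**Lemma 5.** *Let $\gamma\ge0$ be finitely supported, and put $x_k=\min\{b_k,\eta_k\}$.*

1. *For every $i$ there is $j(i)\ge i$ such that $a_i=2^{-j(i)m}\gamma_i$ satisfies $(T'\gamma)_i\lesssim a_i\le\eta_{j(i),i}$.*
2. *There are finitely many disjoint intervals of integers $[p_l,q_l]$ such that the sums $h_l=\sum_{k=p_l}^{q_l}x_k$ satisfy*
$$h_l\lesssim\eta_{p_l},\qquad T''\gamma\le4\max_l h_l1_{]0,t_{q_l}]}.$$

*Proof.* For 1, take the first $j\ge i$ with $2^{-jm}\gamma_i\le\eta_{j,i}$. Either $j=i$ and $a_i=b_i$, or $a_i\asymp\eta_{j,i}$ and (2) applies.

For 2, put $S_i=\sum_{k\le i}x_k\lesssim\eta_i$. Let $q_1$ be the first index with $S_i>0$. Let $q_{l+1}$ be the first index with $S_i>2S_{q_l}$, as long as one exists.

If $x_{q_l}\ge S_{q_l}/2$, which holds for $l=1$, take $p_l=q_l$. Otherwise take $p_l=q_{l-1}+1$; in this case $S_{q_l}\le2S_{q_l-1}\le4S_{q_{l-1}}$. In both cases $S_{q_l}/2\le h_l\le S_{q_l}\lesssim\eta_{p_l}$. Finally $S_i\le2S_{q_l}$ whenever $q_l$ is the last selected index not exceeding $i$. ∎

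**Proposition 6.** *Consider (W), or (R) with independent $N(0,\sigma^2)$ errors and $\varepsilon=\sigma/\sqrt n$. Every estimator $\tilde f$ satisfies*

$$\sup_{f\in\mathcal W}\mathsf E\|\tilde f-f\|_{\mathcal B}\gtrsim\rho(\varepsilon).$$

*Proof.* In both models, the Kullback–Leibler divergence between smooth signals $f$ and $f'$ is $\|f-f'\|_2^2/(2\varepsilon^2)$.

**Hiding bumps.** Choose disjoint slabs of widths $2^{-i/2}/4$, $i\ge0$, in $]0,1[^d$. Put $P_i=\lceil4\cdot2^{i/2}\rceil$. For every $j\ge i$, slab $i$ contains $2^{(j-i)d}P_i$ disjoint open cubes of side $2^{-j-6}$.

Suppose that for finitely many $i$ we are given a level $j\ge i$ and a smooth function $\chi_i$. Assume that $\chi_i$ is supported in a cube of side $2^{-j-6}$ and that $0\le\chi_i\lesssim\eta_{j,i}$. Let $F$ be a sum of translates, in disjoint cubes, with $2^{(j-i)d}$ copies of each $\chi_i$. We claim that

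$$\|D^mF\|_{\mathcal A}\lesssim1\quad\Longrightarrow\quad\sup_{f\in\mathcal W}\mathsf E\|\tilde f-f\|_{\mathcal B}\gtrsim\|F\|_{\mathcal B}. \tag{10}$$

After multiplication by a small constant, $F\in\mathcal W$ and $\|\chi_i\|_2^2\le\varepsilon^2(\log P_i)/4$. Reserve $P_i$ cubes of slab $i$ for each copy $c$ of $\chi_i$. Place the copy in one of them, $\pi_c$, chosen uniformly and independently. The resulting random function $f$ belongs to $\mathcal W$. By Fano's inequality, conditionally on the other positions, every estimate of $\pi_c$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log P_i}\ge\frac14$.

Choose $\zeta\ge0$ with $\|\zeta\|_{\mathcal B'}\le1$ and $\int F\zeta\ge\|F\|_{\mathcal B}/2$. Let $\zeta_c$ be its restriction to the cube of copy $c$ in $F$, and put $s_c=\int F\zeta_c$. Let $\zeta_{c,\pi}$ be the translate of $\zeta_c$ to the reserved cube $\pi$. Moving these pieces and changing their signs keeps the $\mathcal B'$-norm at most $1$. Hence

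$$\|\tilde f-f\|_{\mathcal B}\ge\sum_c\max_\pi\Big|\int(\tilde f-f)\zeta_{c,\pi}\Big| .$$

Estimate $\pi_c$ by maximizing $\int\tilde f\zeta_{c,\pi}$. When this estimate is wrong, the $c$-th summand is at least $s_c/2$. The average risk is therefore at least $\sum_cs_c/8$, which proves (10).

**Choosing the bumps.** Let $\gamma$ be finitely supported, with $\|\gamma\|_{\mathcal A}\le1$. Fix a smooth $\varphi$ with $0\le\varphi\le1$, supported in $]-\frac12,\frac12[^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Put $\varphi_j(x)=\varphi(2^{j+6}x)$. We use the notation of Lemma 5.

First take $\chi_i=a_i\varphi_{j(i)}$. Its copies satisfy $D^m\chi_i\lesssim\gamma_i$ and occupy total measure $\lesssim t_i$. They equal $a_i$ on total measure $\gtrsim t_i$. So (10) gives a risk $\gtrsim\|T'\gamma\|_{\mathcal B}$.

Next take one copy of each tower $\chi_{p_l}=\sum_{k=p_l}^{q_l}x_k\varphi_k$, with $j=i=p_l$. The derivatives of the $\varphi_k$ of positive order are nonzero on disjoint sets. So $\sum_{\nu=1}^m|\nabla^\nu F|$ is $\lesssim\gamma_k$ on disjoint sets of measure $\lesssim t_k$, and vanishes elsewhere. Moreover

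$$\|F\|_{\mathcal A}\lesssim\sum_k2^{-km}\|\gamma_k1_{I_k}\|_{\mathcal A}\lesssim1.$$

Thus $\|D^mF\|_{\mathcal A}\lesssim1$. Tower $l$ equals $h_l$ on measure $\gtrsim t_{q_l}$. So (10) gives a risk $\gtrsim\|T''\gamma\|_{\mathcal B}$.

Monotone convergence removes the restriction to finitely supported $\gamma$. ∎

## The minimax rate

**Theorem 7 (White noise).** *Let $\hat f$ be the estimator (5), computed from the observed coefficients in (W) with $\kappa=4$. For all normalized r.i. spaces $\mathcal A,\mathcal B$ and all $0<\varepsilon\le1$,*

$$\rho(\varepsilon)\lesssim\inf_{\tilde f}\sup_{f\in\mathcal W}\mathsf E\|\tilde f-f\|_{\mathcal B}\le\sup_{f\in\mathcal W}\mathsf E\|\hat f-f\|_{\mathcal B}\lesssim\rho(\varepsilon).$$

*The value $+\infty$ is allowed. The estimator is the same for all $\mathcal A$, all $\mathcal B$ and all $m$ up to the number of vanishing moments.*

*Proof.* By Propositions 4 and 6, it suffices to check (6). The errors are independent $N(0,\varepsilon^2)$, so the bound on their maximum is standard. Since $kw_j(k)^2$ increases with $k$,

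$$\mathsf P\big((\xi_j)_k^*>4\varepsilon w_j(k)\big)\le\binom{N_j}ke^{-8kw_j(k)^2}\le e^{-7kw_j(k)^2}\le N_j^{-7}.$$

Sum over $k$. ∎

By homogeneity, the same estimator attains the minimax order $R\rho(\varepsilon/R)$ on $R\mathcal W$, for every $R\ge\varepsilon$.

In the next theorem, the bound $M$ is the counterpart of a bounded feature map for the Sobolev space.

**Theorem 8 (Random design).** *Suppose that $\|f\|_\infty\le M$ on $\mathcal W$. Let $\sigma>0$, $s^2=\sigma^2+M^2$ and $n\ge s^2$. Let $\mathcal P$ be the set of distributions in (R) with $f\in\mathcal W$ and $\operatorname{Var}(Y|X)\le\sigma^2$. There is an estimator $\hat f$, built from the sample, $s$ and the wavelets alone, such that*

$$\rho\Big(\frac\sigma{\sqrt n}\Big)\lesssim\inf_{\tilde f}\sup_{\mathcal P}\mathsf E\|\tilde f-f\|_{\mathcal B}\le\sup_{\mathcal P}\mathsf E\|\hat f-f\|_{\mathcal B}\lesssim\frac s\sigma\,\rho\Big(\frac\sigma{\sqrt n}\Big).$$

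*Proof.* The lower bound is Proposition 6. For the upper bound put $\varepsilon=s/\sqrt n$. By (1), $\rho(\varepsilon)\le(s/\sigma)\rho(\sigma/\sqrt n)$. Let $y_0$ be the sample mean of $Y$. It remains to construct $y_\lambda$ satisfying (6). We intersect confidence intervals, as in Devroye, Lerasle, Lugosi and Oliveira (2016).

For $z=1,2,\dots$, let $Z_\lambda^z$ be $Y\psi_\lambda(X)$ clipped at $\pm s\sqrt{n/z}$. Since $\mathsf E(Y\psi_\lambda(X))^2\le s^2$, its mean is within $\varepsilon\sqrt z$ of $\beta_\lambda$. Let $\mathcal I_\lambda^z$ be the closed interval of radius $C_1\varepsilon\sqrt z$ about its sample mean.

By bounded overlap, a signed sum of $k$ variables $Z_\lambda^z$ from one level is bounded by $Cs\sqrt{n/z}$ and has second moment at most $Cks^2$. Choose $C_1$ large. By Bernstein's inequality, the sample mean of this sum exceeds its expectation by $k(C_1-1)\varepsilon\sqrt z$ with probability at most $e^{-10kz}$. Hence $k$ specified intervals all miss their coefficients with probability at most $2^ke^{-10kz}$.

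Take $k=\lceil N_je^{-z}\rceil$. Then $2^k\binom{N_j}k\le e^{3kz}$ and $kz\ge\max\{z,\log N_j\}$. Outside an event of probability at most $N_j^{-6}$, it follows that for every $z$ fewer than $N_je^{-z}$ intervals of level $j$ miss.

Let $y_\lambda$ be the midpoint of $\bigcap_{z'\ge z}\mathcal I_\lambda^{z'}$ for the least $z$ making this set nonempty. Such a $z$ exists, since all intervals with $z'\ge n$ contain $0$. If $\beta_\lambda\in\mathcal I_\lambda^{z'}$ for all $z'\ge z$, then $|y_\lambda-\beta_\lambda|\le2C_1\varepsilon\sqrt z$.

Outside the exceptional event, fewer than $N_je^{1-z}$ errors therefore exceed $2C_1\varepsilon\sqrt z$. Taking $z=\lceil w_j(k)^2\rceil$ for each rank $k$ shows that the level is good, with $\kappa=3C_1$. The bound for one interval gives $\mathsf P(|y_\lambda-\beta_\lambda|>2C_1\varepsilon\sqrt z)\le e^{-z}$, which yields the second part of (6). ∎

The functions in the lower bound are smooth and supported inside the unit cube. So both theorems also hold for classes with zero boundary values on the cube, such as the ball of $W_0^{1,p}$ with $p>d$.

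Now let $\mathcal A=L^\Phi$ and $\mathcal B=L^\Psi$, with Luxemburg norms. The Young functions may take the value $+\infty$. Their right-continuous inverses are normalized by $\Phi^{-1}(1)=\Psi^{-1}(1)=1$. With $\Phi^*$ the conjugate of $\Phi$, put

$$H_{j,i}=\begin{cases}2^{-jm}\Phi^{-1}(1/t_i)&\text{if }j>i,\\[2pt]\big\|t^{m/d-1}1_{]t_{i+1},t_j]}(t)\big\|_{L^{\Phi^*}}&\text{if }j\le i.\end{cases}$$

**Theorem 9 (Orlicz spaces).** *For all such $\Phi,\Psi$ and all $0<\varepsilon\le1$,*

$$\rho(\varepsilon)\asymp\sup_{i,j\ge0}\frac{\min\{H_{j,i},\ \eta_{j,i\wedge j}\}}{\Psi^{-1}(1/t_i)}. \tag{11}$$

*Moreover:*

1. *$\rho(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\to0$ if and only if*
$$\sup_{x\ge1}\frac{\Phi^{-1}(x)^{1-\theta}(\log ex)^{\theta/2}}{\Psi^{-1}(x)}<+\infty.$$
2. *Suppose that $m\ge d$, or that $\Phi(x)/x^p$ is nondecreasing for some $p>d/m$. Then, with constants also depending on $p$ in the second case,*
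$$\rho(\varepsilon)\asymp\sup_{0<t\le1}\frac{\min\big\{t^{m/d}\Phi^{-1}(1/t),\ \Phi^{-1}(1/t)^{1-\theta}(\varepsilon^2\log(e/t))^{\theta/2}\big\}}{\Psi^{-1}(1/t)}.$$

*Proof.* Denote the right side of (11) by $\bar\rho$. Recall that $\|1_E\|_{L^\Psi}=1/\Psi^{-1}(1/|E|)$. For $j\le i$, duality and averaging over the intervals $I_k$ give

$$H_{j,i}\asymp\sup\Big\{\sum_{k=j}^i2^{-km}\gamma_k:\ \|\gamma\|_{L^\Phi}\le1\Big\}. \tag{12}$$

**Proof that $\rho\gtrsim\bar\rho$.** For $j>i$, test $T'$ on $\Phi^{-1}(1/t_i)1_{I_i}$ and use (2). For $j\le i$, use (12) and $(T''\gamma)_i\ge\min\{\sum_{k=j}^ib_k,\eta_j\}$.

**Proof that $\rho\lesssim\bar\rho$.** It suffices to treat finitely supported $\gamma$ with $\sum_kt_k\Phi(\gamma_k)\le1$. Lemma 5 supplies two families of blocks $(E,j,a)$, namely $(\{i\},j(i),a_i)$ and $([p_l,q_l],p_l,h_l)$. With $i=\max E$, each block satisfies

$$a\le\sum_{k\in E}2^{-(k\vee j)m}\gamma_k,\qquad\sum_{k\in E}2^{-(k\vee j)m}\lesssim2^{-jm},\qquad a\lesssim\eta_{j,i\wedge j}.$$

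Put $\mu=\max\{\sum_{k\in E}t_k\Phi(\gamma_k),\sqrt{t_i}\}$. Let $\nu$ be the largest integer with $t_\nu\ge\mu$, and let $i'=i-\nu$. Then $i'\ge i/2$ and

$$\sum_{k\in E}2^{-(k-\nu)d}\Phi(\gamma_k)\le1.$$

We claim that $a\lesssim H_{j,i'}$. The indices with $k-\nu\le i'\wedge j$ have $\gamma_k\le\Phi^{-1}(1/t_{i'\wedge j})$. They contribute $\lesssim2^{-jm}\Phi^{-1}(1/t_{i'\wedge j})\lesssim H_{j,i'}$. The remaining indices satisfy $j<k-\nu\le i'$. Moving their values $\gamma_k$ to the positions $k-\nu$ gives a sequence of norm at most $1$. By (12), they also contribute $\lesssim H_{j,i'}$.

Since $a\lesssim\eta_{j,i'\wedge j}$ as well, we get $a\le C\bar\rho\,\Psi^{-1}(1/t_{i'})$. Hence

$$t_i\,\Psi\big(a/(C\bar\rho)\big)\le t_\nu\lesssim\mu .$$

Within each family the sets $E$ are disjoint, so the numbers $\mu$ have bounded sum. By Lemma 5, the integrals of $\Psi(T'\gamma/(C'\bar\rho))$ and $\Psi(T''\gamma/(C'\bar\rho))$ are bounded. Convexity of $\Psi$ gives (11).

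**Statement 1.** We always have $H_{j,i}\lesssim2^{-jm}\Phi^{-1}(1/t_i)$. Bounding the minimum in (11) by the geometric mean with weights $1-\theta$ and $\theta$ proves sufficiency. For necessity, test $T'$ on $\Phi^{-1}(1/t_i)1_{I_i}$, divide by $\varepsilon^\theta$ and let $\varepsilon\to0$ with $i$ fixed.

**Statement 2.** For $j\le i$, (12) gives $H_{j,i}\asymp2^{-jm}\Phi^{-1}(1/t_j)$. If $m\ge d$, this follows from Jensen's inequality on $]0,t_j]$. In the other case it follows by summing $\gamma_k\lesssim2^{(k-j)d/p}\Phi^{-1}(1/t_j)$ against $2^{-km}$. So only the pairs with $j\ge i$ matter in (11). Optimizing over $j$ as in Lemma 5(1) gives the formula with $t=t_i$. Concavity of the inverses allows the passage to all $t$. ∎

**Examples.** Here $\varepsilon\to0$, and the constants may depend on the exponents.

- For $W^{m,p}$ with $1\le p<\infty$, the strongest Orlicz loss that keeps the rate $\varepsilon^\theta$ is given near infinity by
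$$\Psi(x)\asymp\frac{x^{p(1+2m/d)}}{(\log x)^{pm/d}}.$$
- For $W^{m,\infty}$ and the loss $\exp L^a$ with $a\ge1$, the rate is $\varepsilon^\theta(\log\frac1\varepsilon)^{(\theta/2-1/a)_+}$. The logarithm appears exactly when $a>2+d/m$.
- Let $m=1$, $d\ge2$ and $\Phi(x)\asymp x^d(\log x)^b$ near infinity, with $b>d-1$. The rate in the uniform norm is $(\log\frac1\varepsilon)^{-(b-d+1)/d}$. The term $T'$ alone would give $(\log\frac1\varepsilon)^{-b/d}$, so $T''$ cannot be dropped from (1).

## References

F. Abramovich, Y. Benjamini, D. L. Donoho and I. M. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate, *Ann. Statist.*, Vol. 34, 2006.

M. del Álamo, H. Li and A. Munk, Frame-constrained total variation regularization for white noise regression, *Ann. Statist.*, Vol. 49, 2021.

C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

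M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès, SLOPE: adaptive variable selection via convex optimization, *Ann. Appl. Stat.*, Vol. 9, 2015.

H. Brezis, A. Seeger, J. Van Schaftingen and P.-L. Yung, Families of functionals representing Sobolev norms, *Anal. PDE*, Vol. 17, 2024.

A. Cianchi, A sharp embedding theorem for Orlicz–Sobolev spaces, *Indiana Univ. Math. J.*, Vol. 45, 1996.

A. Cohen, W. Dahmen, I. Daubechies and R. DeVore, Harmonic analysis of the space BV, *Rev. Mat. Iberoamericana*, Vol. 19, 2003.

A. Cohen, R. DeVore, P. Petrushev and H. Xu, Nonlinear approximation and the space $BV(\mathbb R^2)$, *Amer. J. Math.*, Vol. 121, 1999.

I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira, Sub-Gaussian mean estimators, *Ann. Statist.*, Vol. 44, 2016.

D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard, Wavelet shrinkage: asymptopia?, *J. Roy. Statist. Soc. B*, Vol. 57, 1995.

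E. Gagliardo, Proprietà di alcune classi di funzioni in più variabili, *Ricerche Mat.*, Vol. 7, 1958.

R. Kerman and L. Pick, Optimal Sobolev imbeddings, *Forum Math.*, Vol. 18, 2006.

O. V. Lepski, E. Mammen and V. G. Spokoiny, Optimal spatial adaptation to inhomogeneous smoothness, *Ann. Statist.*, Vol. 25, 1997.

A. S. Nemirovski, Nonparametric estimation of smooth regression functions, *Soviet J. Comput. Systems Sci.*, Vol. 23, 1985.

S. Salzo, Nonparametric regression in Orlicz spaces?, talk at the Convegno Italo-Francese, Sestri Levante, 2014.

J. Schmidt-Hieber, On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$, arXiv preprint, 2013.

C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, Vol. 10, 1982.
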